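# Doubly Exponential Complexity of Black-Box Control under Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to stabilize an unknown $d$-dimensional linear system from a single trajectory has a start-up cost that is exponential in $d$. The corresponding cost for nonlinear systems has not been determined, even when the system is fully actuated and its dynamics are $L$-Lipschitz. We resolve this question for every fixed $L>1$. In high dimension, the smallest overshoot that a randomized learner can guarantee with probability $1-\delta$ is $(1/\delta)^{\exp(\Theta(d^2))}$, and the same holds for the total transient cost. The lower bound applies to all learners and uses a noiseless system whose linear part is renewed as the state grows. The upper bound is attained by a least-mean-squares (LMS) estimator with Gaussian exploration and restarts. Nonlinearity therefore costs one additional exponential, and the exponent at the top is the number of entries of a Jacobian.

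## 1 Introduction

An agent that learns on a physical system cannot reset it after a mistake, so each prediction error becomes part of the next state. Many regret bounds in online control avoid this difficulty by assuming a known stabilizing controller. In *black-box control* (Chen and Hazan, 2021) there is no such controller, and the main question is how large the state becomes before the learner contains it. For linear systems, a cost of $2^{\Omega(d)}$ is unavoidable even with randomization (Chen and Hazan, 2021), and a gain of $2^{\tilde O(d)}$ is achievable under full actuation (Chen et al., 2021).

The basic nonparametric counterpart of this model is
$$x_{t+1}=f(x_t)+u_t+w_t, \tag{1}$$
where $f:\mathbb R^d\to\mathbb R^d$ is unknown and $L$-Lipschitz, $u_t$ is the learner's input, and $w_t$ is a bounded disturbance. For $d=1$, Xie and Guo (2000) proved that a deterministic learner can stabilize the whole class exactly when $L<3/2+\sqrt2$. Liu (2026) characterized the analogous threshold for vector states as the value of a game. These results allow $f$ to be tailored to the realized inputs, so they do not constrain a randomized learner facing a fixed system. To our knowledge, the best lower bound for such learners is the one inherited from linear systems, and no upper bound on their cost has been published. We ask:

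> ***How does the cost of learning to stabilize an unknown Lipschitz system depend on the dimension?***

We show that the cost is doubly exponential in $d^2$. Table 1 compares this with earlier results.

**Table 1.** Guarantees for black-box control, with $L$ treated as a constant and failure probability $\delta$. Overshoot and transient cost are defined in Section 3.3.

| Dynamics | Learner | Guarantee |
|---|---|---|
| Linear (Chen and Hazan, 2021) | Any randomized | Regret $2^{\Omega(d)}$ |
| Linear (Chen et al., 2021) | Deterministic | $\ell_2$-gain $2^{\tilde O(d)}$ |
| Lipschitz, $d=1$ (Xie and Guo, 2000) | Deterministic | Stabilizable iff $L<3/2+\sqrt2$ |
| Lipschitz (Liu, 2026) | Deterministic | Threshold for $L$ is a game value |
| **Lipschitz, $L>1$ (Theorem 1)** | Any randomized | Overshoot $(1/\delta)^{\exp(\Omega(d^2))}$ |
| **Lipschitz (Theorem 2)** | Restarted LMS | Transient cost $(1/\delta)^{\exp(O(d^2))}$ |

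This rate does not follow from the usual curse of dimensionality. Describing a Lipschitz map on a ball to small constant relative accuracy takes $e^{\Theta(d)}$ samples, which suggests that the state might grow for $e^{\Theta(d)}$ steps. However, a growing state keeps leaving the region that the learner has sampled. The true duration is $e^{\Theta(d^2)}$, the waiting time for an exceptionally lucky run of inputs.

We make two contributions.

1. In Theorem 1, for every $L>1$ and large $d$, we construct a random noiseless system on which the state of any learner grows geometrically for $e^{\Omega(d^2)}$ steps. The proof shows that growth can stop only after an event of probability $e^{-\Omega(d^2)}$.
2. In Theorem 2, we give a learner with transient cost $(1/\delta)^{\exp(O(L^2d^2))}$. The proof shows that LMS tracks the Jacobian of any Lipschitz map through arbitrarily many scales with total normalized loss $O(L^2d^2)$. A change of measure turns this loss into a probability of stabilization.

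Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 contain the lower and upper bounds, and Section 6 discusses them. Complete proofs are in the appendices.

## 2 Related Work

**Online Control.** Regret bounds are known for linear systems with stochastic (Abbasi-Yadkori and Szepesvári, 2011) and adversarial (Agarwal et al., 2019) disturbances. Guarantees for nonlinear systems use further structure, such as a known kernel (Kakade et al., 2020), a linear parameterization (Boffi et al., 2021), or a compact parameter space (Ho et al., 2021).

**Limits of Feedback.** Guo (2002) surveys thresholds for deterministic stabilization, including the impossibility result of Zhang and Guo (2002) for higher-order scalar systems. The models closest to ours are those of Xie and Guo (2000) and Liu (2026). They ask whether every trajectory can be kept bounded, whereas we ask how large the bound must be at a given confidence.

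**Lower Bounds.** Chen and Hazan (2021) and Tsiamis et al. (2022) prove exponential lower bounds for linear systems. We borrow from the former the idea of following the part of the state that is orthogonal to earlier queries of a random matrix. That argument ends after $O(d)$ steps, once the matrix is learned. Gradual revelation of random rotations is also standard in optimization lower bounds (Carmon et al., 2020).

**Quantitative Differentiation.** Dorronsoro (1985) showed that a Lipschitz function is nearly affine at most locations and scales. Hytönen and Naor (2019) obtained such approximations from the heat flow. Our Lemma 7 is a martingale version of this principle, which we prove directly.

## 3 Problem Statement

### 3.1 Dynamical Systems

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** **(1)** $f$ is $L$-Lipschitz, $\|f(0)\|\le1$, and $\|x_0\|\le1$. **(2)** Each $w_t$ is a measurable function of $x_0,\dots,x_t$, with $\|w_t\|\le1$.

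Let $\mathcal F(d,L)$ be the set of instances $(f,x_0,w)$ of (1) that satisfy Assumption 1. The instance is fixed before the learner draws its random seed.

### 3.2 Learning Algorithms

A learner knows $d$ and $L$, and chooses $u_t$ as a measurable function of its seed and $x_0,\dots,x_t$. After playing $u_t$, it observes the response $y_t:=x_{t+1}-u_t=f(x_t)+w_t$. Our lower bound covers every learner. Our upper bound uses the following one.

**Restarted LMS** Set
$$N=\lceil 2\cdot10^6L^2d^2(e^{11}L)^d\rceil,\quad \Gamma=6LN,\quad S_1=3L\,2^N,\quad S_{i+1}=4L\Gamma S_i.$$
The learner runs a sequence of *attempts*. Attempt $i$ uses the scale $S=S_i$, and we number its time steps from $0$. It draws $\tau$ uniformly from $\{1,\dots,N\}$ and independent vectors $g_t,\zeta_t\sim\mathcal N(0,I_d)$. These define shrinking radii and moving centers:
$$\sigma_t=2^{-t}S,\qquad c_1=0,\qquad c_{t+1}=c_t+\sqrt3\,\sigma_{t+1}\zeta_t.$$

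*Exploration phase ($t<\tau$).* The learner maintains a model $\hat f_t(x)=\hat b_t+\hat J_t(x-c_t)$, with $\hat f_1=0$. It plays $u_0=\sigma_1g_0$, and for $t\ge1$ it plays
$$u_t=c_{t+1}+\sigma_{t+1}g_t-\hat f_t(x_t). \tag{2}$$
With $\xi_t=(x_t-c_t)/\sigma_t$ and $e_t=(\hat f_t(x_t)-y_t)/\sigma_t$, it then makes a normalized LMS update (Nagumo and Noda, 1967) with step size $\eta=1/132$:
$$\hat J_{t+1}=\hat J_t-\frac{\eta\, e_t\xi_t^\top}{d+\|\xi_t\|^2},\qquad \hat b_{t+1}=\hat b_t-\sigma_te_t+\hat J_t(c_{t+1}-c_t). \tag{3}$$

*Return phase ($t\ge\tau$).* Let $\mathcal B$ be the closed ball with center $c_\tau$ and radius $R=4\sqrt d\,\sigma_\tau$. If $x_\tau\notin\mathcal B$, the attempt ends. Let $\pi_j$ be the point reached by moving a distance $\min\{j,\|c_\tau\|\}$ from $c_\tau$ toward the origin. At time $t$, let $x_s$ be a nearest neighbor of $x_t$ among $x_\tau,\dots,x_{t-1}$, and use the first rule that applies.

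- **(R1)** If $t>\tau$ and $\|x_t-x_s\|\le1/L$, play $\pi_j-y_s$, where $j$ is the number of earlier uses of (R1) in this attempt.
- **(R2)** If $x_t\in\mathcal B$, play $c_\tau-\hat f_\tau(x_t)$. End the attempt if $x_{t+1}\notin\mathcal B$.
- **(R3)** Otherwise, play $c_\tau-y_s$.

*Guard.* In either phase, if the planned input has norm above $\Gamma S$, the learner plays $0$ instead and ends the attempt. It also ends the attempt on reaching a state of norm above $\Gamma S$.

### 3.3 Complexity

The overshoot and the transient cost of a trajectory are
$$\mathrm{Peak}=\sup_{t\ge0}\|x_t\|,\qquad \mathrm{Cost}=\sum_{t\ge0}\|x_t\|\,\mathbf 1\{\|x_t\|>3\}.$$
A finite transient cost means that the state eventually stays within distance $3$ of the origin. For comparison, a controller that knows $f$ achieves distance $1$. The minimax overshoot is
$$\mathcal M(d,L,\delta)=\inf\big\{M:\text{ some learner has }\Pr(\mathrm{Peak}>M)\le\delta\text{ on every instance in }\mathcal F(d,L)\big\}.$$
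We define $\mathcal K(d,L,\delta)$ in the same way from $\mathrm{Cost}$. Clearly $\mathcal M\le\max\{3,\mathcal K\}$.

## 4 Arbitrary Randomized Learners

We begin with the lower bound.

**Theorem 1.** *For every $L>1$ there are $\alpha>0$ and $d_0$ with the following property. For each $d\ge d_0$ there is a distribution over $\mathcal F(d,L)$, with $f(0)=0$ and $w\equiv0$, under which every learner satisfies*
$$\Pr\big(\|x_t\|\ge e^{\alpha(t-d)}\big)\ge\exp\big(-t\,e^{-\alpha d^2}\big)\qquad\text{for all }t\ge d.$$
*Consequently, $\ln\mathcal M(d,L,\delta)\ge e^{\alpha d^2/2}\ln(1/\delta)$ for all $\delta\in(0,1/2]$.*

Appendix A contains the proof. The theorem has three implications. **(1)** For $L<1$, the zero input keeps $\|x_t\|\le2/(1-L)$ in every dimension. So **the cost jumps from dimension-free to doubly exponential as $L$ crosses $1$**. **(2)** The system is noiseless, so the difficulty comes entirely from not knowing $f$. **(3)** For large $d$ we have $\mathbb E\|x_T\|\ge e^{\alpha T/2-\alpha d}$ for all $T\ge d$, while the controller $u_t=-f(x_t)$ reaches the origin in one step. Hence **the minimax expected regret is exponential in the horizon** for quadratic costs.

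### 4.1 Proof Outline

The hard system acts on blocks of the state by random orthogonal matrices and then mixes the blocks. Each matrix is used only on a bounded range of $\ln\|x\|$. The matrices are replaced one at a time, so the system is expansive at every radius. We follow the *novelty* $\nu_t$, which measures the part of $f(x_t)$ that the past does not determine.

**Step 1** Suppose that no matrix has been queried more than $q=\Theta(d)$ times. Then the unpredictable part of $x_{t+1}$ is nearly orthogonal to all relevant earlier queries, and the novelty grows. Lemma 5 expresses this through a negative moment of order $\Theta(d)$.

**Step 2** The learner might try to run ahead to a large radius and learn the matrices there before the novelty catches up. We prevent this with a radial term that has an independent random direction on each thin shell. Any fast increase of the radius crosses an untouched shell and creates novelty proportional to the new radius. As a result, a matrix can be queried more than $q$ times only if the novelty falls behind its growth rate by a factor of $e^{\Theta(d)}$ (Lemma 6).

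**Step 3** A moment of order $\Theta(d)$ gives probability $e^{-\Theta(d^2)}$ to a shortfall by a factor of $e^{\Theta(d)}$. This is the probability per step that growth can be interrupted.

## 5 Restarted LMS

Our second result matches Theorem 1.

**Theorem 2.** *There is a universal constant $C$ such that for all $d\ge1$ and $L\ge1$, every instance in $\mathcal F(d,L)$, and every $\delta\in(0,1/2]$, Restarted LMS satisfies*
$$\Pr\Big(\ln\mathrm{Cost}>e^{CL^2d^2}\ln(1/\delta)\Big)\le\delta.$$

Appendix B contains the proof. We note three consequences. **(1)** For fixed $L>1$ and large $d$, **both $\ln\mathcal M$ and $\ln\mathcal K$ equal $e^{\Theta(d^2)}\ln(1/\delta)$**. **(2)** The learner needs neither $\delta$ nor a horizon. **(3)** Integrating the tail shows that the overshoot has a uniformly bounded moment of order $\frac12e^{-CL^2d^2}$. By Theorem 1, no learner achieves this for any order above $e^{-\alpha d^2}/\alpha$. So the critical moment has order $e^{-\Theta(d^2)}$.

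### 5.1 Proof Outline

A typical attempt may fail, because its prediction errors are amplified. We show that failure has bounded cost and that success is not too rare.

**Prediction along an ideal trajectory** Fix the history before an attempt. Under the *ideal law*, $\xi_1,\dots,\xi_N$ are independent standard Gaussian vectors, independent of $\tau$ and $(\zeta_t)$. The states are $x_t=c_t+\sigma_t\xi_t$, the responses are $y_t=f(x_t)+w_t$, and the model follows (3). In other words, prediction errors do not move the state.

Let $f_\sigma(x)=\mathbb E f(x+\sigma\xi)$ for $\xi\sim\mathcal N(0,I_d)$, and let $J_t$ be the Jacobian of $f_{\sigma_t}$ at $c_t$. The centers are chosen so that $J_t$ is a martingale. Its total squared movement is therefore at most $L^2d$ in expectation, regardless of $N$. LMS loses one more factor of $d$.

**Lemma 1.** *Under the ideal law,*
$$\sum_{t=1}^N\mathbb E\|\hat J_t-J_t\|_F^2\le1100L^2d^2,\qquad \sum_{t=1}^N\mathbb E\|e_t\|^2\le8\cdot10^4L^2d^2.$$

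**From prediction to stabilization** Since $N$ is exponentially large, the model at the random time $\tau$ is likely to be uniformly accurate on $\mathcal B$. The state is then trapped, and the return phase walks it to the origin. The second sum in Lemma 1 also controls the relative entropy between the ideal and real laws, which gives the next bound.

**Lemma 2.** *Conditionally on the history before it, each attempt lasts forever with probability at least $\exp(-4\cdot10^5L^2d^2)$.*

**Lemma 3.** *Attempt $i$ starts at a state of norm at most $S_i$. Whether or not it ends, it contributes at most $4S_{i+1}^{d+1}$ to $\mathrm{Cost}$.*

Theorem 2 follows because the scales $S_i$ grow only geometrically.

## 6 Discussion and Conclusion

The two proofs give the same explanation for the exponent $d^2$. The learner does not need to learn a Lipschitz map on a whole ball before it can contain the state. It needs one local Jacobian, but it must stay in the relevant region long enough to measure it. In the worst case this takes $\Theta(d)$ steps, and resisting the expansion for one step has probability $e^{-\Theta(d)}$.

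The hard system is nearly linear on each narrow range of radii, but its linear part keeps changing. A singly exponential guarantee for nonlinear black-box control therefore requires an assumption that excludes this behavior, such as one that links the dynamics across scales.

**Limitations** Our bounds match up to the constant multiplying $d^2$, and we do not determine how that constant depends on $L$. The lower bound requires $d\ge d_0(L)$. The upper bound assumes full actuation, exact observation of the state, and disturbances that do not depend on the current input. Restarted LMS serves to identify the minimax rate and is not a practical controller.

## Appendix A: Proof of Theorem 1

### A.1 Preliminary Definitions

The class $\mathcal F(d,L)$ grows with $L$, so we may assume $L\le2$. Let $h=(\ln L)/10<0.07$, and let $k$ be a power of two in $[1/h,2/h)$. Define
$$n=\Big\lfloor\frac dk\Big\rfloor,\quad q=\Big\lfloor\frac{hn}{4k}\Big\rfloor,\quad p=\frac{hn}8,\quad\lambda=e^{2h},\quad\kappa=h^2e^{-2h},\quad B=e^{phq}.$$
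Throughout, $d$ exceeds a sufficiently large constant depending on $L$.

We may assume $d=kn$. Otherwise, let $f$ ignore the extra coordinates and vanish on them. Those coordinates then merely repeat the learner's inputs, and they can only increase the norm.

**The hard system.** Write $x=(x^1,\dots,x^k)$ with $x^i\in\mathbb R^n$, and read block indices modulo $k$. Let $H=H_0\otimes I_n$, where $H_0$ is a $k\times k$ orthogonal matrix with entries $\pm1/\sqrt k$. Independently draw Haar matrices $Q_m\in O(n)$ for $m\in\mathbb Z$, and uniform unit vectors $v_j\in\mathbb R^n$ for $j\ge0$.

Let $\ell(r)=\frac h2\ln r$, and let $\mathrm{clip}_I$ denote projection onto an interval $I$. Set
$$\theta_m(r)=\mathrm{clip}_{[0,1]}\big(2\min\{\ell(r)-m,\ m+k-\ell(r)\}\big),\qquad\theta_m(0)=0.$$
We call $Q_m$ *active* at $x$ if $\theta_m(\|x\|)>0$. At most one index in each residue class modulo $k$ is active. Define *zone $m$* as the set where $|\ell(\|x\|)-m|\le1/2$. On this zone, the $k-1$ weights $\theta_{m-k+1},\dots,\theta_{m-1}$ equal $1$.

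Let $A(r)$ be block diagonal, with $i$-th block $\sum_{m\equiv i}\theta_m(r)Q_m$. With $r_j=e^{(j-1)h}$, define
$$\psi(r)=h\sum_{j\ge0}\mathrm{clip}_{[0,\,r_{j+1}-r_j]}(r-r_j)\,v_j,$$
$$f(x)=e^{8h}H\Big[A(\|x\|)x+\big(\psi(\|x\|),0,\dots,0\big)\Big].$$
Let $x_0$ be a fixed unit vector, and let $w\equiv0$.

**Revealed information.** At time $s$, reveal $Q_mx_s^m$ for each active $Q_m$, and reveal every $v_j$ with $r_j<\|x_s\|$. This determines $f(x_s)$. Let $\mathcal H_t$ be generated by the learner's seed and everything revealed at times $s<t$. Then $x_t$ and $u_t$ are $\mathcal H_t$-measurable. Define
$$V_m^t=\mathrm{span}\{x_s^m: s<t,\ Q_m\text{ is active at }x_s\}.$$

Each query is determined by earlier information. By induction and invariance of the Haar measure, the following therefore holds given $\mathcal H_t$. The matrices and the unrevealed $v_j$ are independent, these $v_j$ are uniform, and $Q_m$ acts as a uniformly random isometry from $(V_m^t)^\perp$ to $(Q_mV_m^t)^\perp$.

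**Novelty.** Let
$$\nu_t^{\rm mat}=\Big(\sum_m\theta_m(\|x_t\|)^2\,\mathrm{dist}(x_t^m,V_m^t)^2\Big)^{1/2}.$$
Call $t$ a *jump* if $t=0$ or $\|x_t\|\ge\lambda\max_{s<t}\|x_s\|$. At a jump, let $j$ be the largest index with $r_{j+1}\le\|x_t\|$. Then $r_j>\|x_t\|/\lambda$, so $v_j$ has not been revealed before time $t$. Its coefficient in $\psi(\|x_t\|)$ is
$$\nu_t^{\rm rad}:=h(r_{j+1}-r_j)\ge h^2r_j\ge\kappa\|x_t\|.$$
At other times, set $\nu_t^{\rm rad}=0$. The novelty is $\nu_t=\max\{\nu_t^{\rm mat},\nu_t^{\rm rad}\}$. It is $\mathcal H_t$-measurable and satisfies $\nu_t\le\|x_t\|$.

### A.2 Proofs

**Lemma 4.** *Every realization of $f$ is $L$-Lipschitz and has $f(0)=0$.*

*Proof.* We have $\|A(r)\|\le1$. The map $A$ is locally Lipschitz on $(0,\infty)$, with $\|A'(r)\|\le h/r$ almost everywhere. For $0<\|x\|\le\|y\|$, it follows that
$$\|A(\|y\|)y-A(\|x\|)x\|\le\|y-x\|+h\|x\|\ln\frac{\|y\|}{\|x\|}\le(1+h)\|y-x\|.$$
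The same bound is immediate for $x=0$. Also, $\psi$ is $h$-Lipschitz and $\psi(0)=0$. So the Lipschitz constant of $f$ is at most $e^{8h}(1+2h)\le e^{10h}=L$. ∎

**Lemma 5.** *Suppose that $\nu_t>0$ and that each matrix is active at no more than $q$ of the times $0,\dots,t$. Then*
$$\mathbb E\big[(\lambda\nu_t/\nu_{t+1})^p\mid\mathcal H_t\big]\le1/2.$$

*Proof.* If $\nu_t=\nu_t^{\rm mat}$, condition further on all the $v_j$. Otherwise, condition further on all the matrices and on all the $v_j$ except the one that defines $\nu_t^{\rm rad}$. In both cases,
$$x_{t+1}=e^{8h}X,\qquad X=\mu+Hz,$$
where $\mu$ is fixed. The blocks of $z$ are independent, each is uniform on a sphere in a subspace of codimension at most $q$, and $\|z\|=\nu_t$. The subspaces $V_m^{t+1}$ are also fixed, and have dimension at most $q$. This is the setting of Lemma 8 in Appendix C.

Fix $s\ge h$, and consider the event $\nu_{t+1}\le e^{6h-s}\nu_t$. We cover it by events to which Lemma 8 applies.

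The first is $\|X\|\le e^{-2h-s}\nu_t$, which is handled by Lemma 8 with trivial subspaces. Outside this event, $\|X\|$ lies in the fixed interval
$$\big[\max\{\|\mu\|-\nu_t,\ e^{-2h-s}\nu_t\},\ \|\mu\|+\nu_t\big].$$
The ratio of its endpoints is at most $1+2e^{2h+s}\le e^{s+2}$. Hence $x_{t+1}$ lies in one of at most $\frac h2(s+2)+2\le s+3$ fixed zones. If it lies in zone $m$, then
$$\nu_{t+1}\ge e^{8h}\Big(\sum_{l=m-k+1}^{m-1}\mathrm{dist}(X^l,V_l^{t+1})^2\Big)^{1/2}.$$
Applying Lemma 8 to each zone, and then removing the extra conditioning, we obtain
$$\Pr\big(\nu_{t+1}\le e^{6h-s}\nu_t\mid\mathcal H_t\big)\le(s+4)(9n)^{k/2}e^{-hns/2}\le e^{-2ps}.$$
The last inequality holds for all $s\ge h$ once $n$ is large.

Let $Y=6h-\ln(\nu_{t+1}/\nu_t)$. Integrating the tail gives
$$\mathbb E[e^{pY}\mid\mathcal H_t]\le e^{ph}+\int_h^\infty pe^{-ps}\,ds\le2e^{ph}.$$
Since $(\lambda\nu_t/\nu_{t+1})^p=e^{p(Y-4h)}$, the required expectation is at most $2e^{-3ph}\le1/2$. ∎

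We measure the shortfall of the novelty by
$$Z_t=\max_{s\le t}\Big(\frac{\lambda^{t-s}\nu_s}{\nu_t}\Big)^p,$$
with $Z_t=\infty$ if $\nu_t=0$. Let $G_t\in\mathcal H_t$ be the event that $Z_s\le B$ for all $s\le t$.

**Lemma 6.** *On $G_t$, we have $\|x_t\|\ge\lambda^{t-q}$, and each matrix is active at no more than $q$ of the times $0,\dots,t$.*

*Proof.* Let $s\le t'\le t$, and let $s'$ be the last jump at or before $s$. Between jumps, the running maximum of the norm grows by a factor of at most $\lambda$ per step. Hence
$$\|x_s\|\le\lambda^{s-s'}\|x_{s'}\|\le\lambda^{s-s'}\nu_{s'}/\kappa.$$
Since $Z_{t'}\le B$, it follows that
$$\|x_{t'}\|\ge\nu_{t'}\ge e^{-hq}\lambda^{t'-s'}\nu_{s'}\ge\kappa e^{-hq}\lambda^{t'-s}\|x_s\|. \tag{4}$$
For large $d$ we have $hq\ge2k/h+\ln(1/\kappa)$. Taking $s=0$ and $t'=t$ in (4) proves the first claim.

If one matrix is active at both $x_s$ and $x_{t'}$, then $\|x_{t'}\|/\|x_s\|<e^{2k/h}$. By (4),
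$$2h(t'-s)<2k/h+hq+\ln(1/\kappa)\le2hq.$$
So $t'-s<q$, which proves the second claim. ∎

*Proof of Theorem 1.* We have $Z_0=1$ and, on $G_t$,
$$Z_{t+1}=\max\{1,\ Z_t(\lambda\nu_t/\nu_{t+1})^p\}.$$
By Lemma 6, Lemma 5 applies on $G_t$. Therefore
$$\mathbb E[Z_{t+1}\mid G_{t+1}]\overset{(i)}{\le}\mathbb E[Z_{t+1}\mid G_t]\le1+\tfrac12\mathbb E[Z_t\mid G_t],$$
where $(i)$ holds because conditioning a variable to be at most $B$ cannot raise its mean. By induction, all these expectations are at most $2$. Markov's inequality gives $\Pr(G_{t+1}\mid G_t)\ge1-2/B$, so $\Pr(G_t)\ge e^{-3t/B}$ once $B\ge6$.

Since $\ln B=h^2nq/8$, there is $\alpha\in(0,2h]$, depending only on $L$, with $3/B\le e^{-\alpha d^2}$ for large $d$. Lemma 6 and $q\le d$ now give the first statement.

For the second statement, take $t=\lfloor\frac12e^{\alpha d^2}\ln(1/\delta)\rfloor$. With probability at least $\sqrt\delta>\delta$,
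$$\ln\|x_t\|\ge\alpha(t-d)\ge e^{\alpha d^2/2}\ln(1/\delta).$$
This probability is an average over $f$. So for each learner, some fixed $f$ attains at least the same probability. ∎

## Appendix B: Proof of Theorem 2

Let $b_t=f_{\sigma_t}(c_t)$ and $\Delta_t=\mathbb E\|J_{t+1}-J_t\|_F^2$. Define the normalized residuals
$$\rho_t=\frac{f(x_t)-b_t-J_t(x_t-c_t)}{\sigma_t},\qquad\rho_t'=\frac{b_{t+1}-b_t-J_t(c_{t+1}-c_t)}{\sigma_t}.$$

**Lemma 7.** *Under the ideal law,*
$$\|J_1\|_F^2+\sum_{t\ge1}\Delta_t\le L^2d,\qquad\sum_{t=1}^N\mathbb E\|\rho_t\|^2\le\tfrac43L^2d,\qquad\sum_{t=1}^N\mathbb E\|\rho_t'\|^2\le\tfrac34L^2d.$$

*Proof.* The increment $c_{t+1}-c_t$ has covariance $(\sigma_t^2-\sigma_{t+1}^2)I$. By the semigroup property of Gaussian smoothing, $b_t$ and $J_t$ are martingales. The first bound follows from $\|J_t\|_F^2\le L^2d$ and orthogonality of martingale increments.

For $m\ge t$, let $W_{t,m}=b_{m+1}-b_m-J_t(c_{m+1}-c_m)$. Given $\zeta_1,\dots,\zeta_{m-1}$, this is a mean-zero function of $\zeta_m$ with Jacobian $\sqrt3\,\sigma_{m+1}(J_{m+1}-J_t)$. The Gaussian Poincaré inequality states that $\mathbb E\|F(\zeta)-\mathbb EF(\zeta)\|^2\le\mathbb E\|DF(\zeta)\|_F^2$ for Lipschitz $F$ and standard Gaussian $\zeta$. It gives
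$$\mathbb E\|W_{t,m}\|^2\le(\sigma_m^2-\sigma_{m+1}^2)\sum_{j=t}^m\Delta_j. \tag{5}$$
The case $m=t$ proves the third bound.

Let $c_\infty=\lim_mc_m$. Since $f$ is Lipschitz, $b_m\to f(c_\infty)$ in $L^2$, and so
$$\sum_{m\ge t}W_{t,m}=f(c_\infty)-b_t-J_t(c_\infty-c_t).$$
Given $c_t$, both $c_\infty$ and $x_t$ have law $\mathcal N(c_t,\sigma_t^2I)$. By orthogonality and (5),
$$\sigma_t^2\,\mathbb E\|\rho_t\|^2=\sum_{m\ge t}\mathbb E\|W_{t,m}\|^2\le\sum_{j\ge t}\sigma_j^2\Delta_j.$$
Divide by $\sigma_t^2$, sum over $t$, and use $\sum_{t\le j}4^{t-j}\le4/3$. ∎

*Proof of Lemma 1.* Define
$$a_t=(\hat b_t-b_t)/\sigma_t,\qquad D_t=\hat J_t-J_t,\qquad n_t=\rho_t+w_t/\sigma_t,\qquad\omega_t=(d+\|\xi_t\|^2)^{-1}.$$
Since $\sigma_N\ge3L$, we have $\sum_{t\le N}\sigma_t^{-2}\le1$. Lemma 7 then gives $\sum_{t\le N}\mathbb E\|n_t\|^2\le5L^2d$. The definitions and (3) yield
$$e_t=a_t+D_t\xi_t-n_t, \tag{6}$$
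$$a_{t+1}=2n_t-2\rho_t'+D_t(\sqrt3\,\zeta_t-2\xi_t), \tag{7}$$
$$D_{t+1}=D_t-\eta\omega_te_t\xi_t^\top-(J_{t+1}-J_t). \tag{8}$$
Under the ideal law, $(a_t,D_t)$ is independent of $(\xi_t,\zeta_t)$. All second moments are finite by induction.

Let $\Sigma_a,\Sigma_D,\Sigma_e$ be the sums over $1\le t\le N$ of $\mathbb E\|a_t\|^2$, $\mathbb E\|D_t\|_F^2$, and $\mathbb E\|e_t\|^2$. We have $\|a_1\|\le1/\sigma_1+L\sqrt d\le2L\sqrt d$. By (7),
$$\mathbb E\|a_{t+1}\|^2\le12\,\mathbb E\|n_t\|^2+12\,\mathbb E\|\rho_t'\|^2+21\,\mathbb E\|D_t\|_F^2.$$
Hence $\Sigma_a\le73L^2d+21\Sigma_D$, and (6) gives
$$\Sigma_e\le3(\Sigma_a+\Sigma_D+5L^2d)\le234L^2d+66\Sigma_D. \tag{9}$$

The last term of (8) has mean zero given $\xi_1,\dots,\xi_t$ and $\zeta_1,\dots,\zeta_{t-1}$, and these variables determine the other terms. Therefore
$$\mathbb E\|D_{t+1}\|_F^2=\mathbb E\|D_t\|_F^2-2\eta\,\mathbb E[\omega_t\langle D_t\xi_t,e_t\rangle]+\eta^2\,\mathbb E[\omega_t^2\|\xi_t\|^2\|e_t\|^2]+\Delta_t.$$
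The cross term satisfies
$$2\,\mathbb E[\omega_t\langle D_t\xi_t,e_t\rangle]\overset{(i)}{\ge}\mathbb E\big[\omega_t(\|D_t\xi_t\|^2-\|n_t\|^2)\big]\overset{(ii)}{\ge}\frac{\mathbb E\|D_t\|_F^2}{4d}-\frac{\mathbb E\|n_t\|^2}d.$$
In $(i)$ we used (6), the symmetry $\mathbb E[\omega_t\xi_t]=0$ to remove $a_t$, and $2\langle u,u-v\rangle\ge\|u\|^2-\|v\|^2$. In $(ii)$ we used $\omega_t\le1/d$, rotation invariance, and the Cauchy–Schwarz bound
$$\mathbb E[\omega_t\|\xi_t\|^2]\ge\frac{(\mathbb E\|\xi_t\|^2)^2}{\mathbb E[\|\xi_t\|^2(d+\|\xi_t\|^2)]}=\frac{d^2}{2d^2+2d}\ge\frac14.$$

Also, $\omega_t^2\|\xi_t\|^2\le1/(4d)$. Sum the recursion over $t\le N$, use $D_1=-J_1$ and Lemma 7, and multiply by $4d/\eta$. Together with (9), this gives
$$\Sigma_D\le\frac{4L^2d^2}\eta+20L^2d+\eta\Sigma_e\le550L^2d^2+\frac12\Sigma_D.$$
Thus $\Sigma_D\le1100L^2d^2$, and (9) gives the bound on $\Sigma_e$. ∎

*Proof of Lemma 3.* Suppose that attempt $i$ starts at a state of norm at most $S=S_i$, which is true for $i=1$. By the guard, each state that it produces has norm at most $L\Gamma S+\Gamma S+2\le S_{i+1}$. The first claim follows by induction.

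We now count the steps that can produce a state of norm above $3$.

- There are at most $N$ exploration steps.
- The guard replaces at most one input.
- Rules (R2) and (R3) are used at states that are pairwise more than $1/L$ apart and have norm at most $\Gamma S$. By a volume argument, they are used at most $(1+2L\Gamma S)^d$ times.
- Rule (R1) gives $\|x_{t+1}-\pi_j\|=\|y_t-y_s\|\le3$. It contributes only while $\pi_j\ne0$, hence at most $\|c_\tau\|+1\le\Gamma S+R+1$ times.

Each of these four counts is at most $S_{i+1}^d$, which proves the second claim. ∎

*Proof of Lemma 2.* Let $\gamma$ be the standard Gaussian measure, and let
$$\phi_t(z)=(\hat f_t-f)(c_t+\sigma_tz)/\sigma_t.$$
Define $\mathcal E$ as the event that all of the following hold:

- **(a)** $\int\|\phi_\tau\|^2\,d\gamma<(e^{11}L)^{-d}$.
- **(b)** $\|\hat J_\tau-J_\tau\|_F\le L$.
- **(c)** $\|\xi_\tau\|\le4\sqrt d$, that is, $x_\tau\in\mathcal B$.
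- **(d)** $\|x_t\|\le NS$ and $\|c_t\|\le NS$ for all $1\le t\le\tau$.

**Probability under the ideal law.** The function $\phi_t$ is independent of $\xi_t$, and $\phi_t(\xi_t)=e_t+w_t/\sigma_t$. By Lemma 1,
$$\mathbb E\int\|\phi_\tau\|^2\,d\gamma\le2\cdot10^5L^2d^2/N.$$
Markov's inequality shows that (a) fails with probability at most $1/10$. Likewise, (b) fails with probability at most $1100d^2/N\le1/10$, and (c) with probability at most $1/16$. Since $\mathbb E\|c_t\|^2\le\mathbb E\|x_t\|^2=dS^2/4$, condition (d) fails with probability at most $d/(2N)\le1/10$. So $\mathcal E$ has ideal probability at least $1/2$.

**Change of measure.** Let $P_{\rm id}$ be the ideal law of $(\tau,(\zeta_t),\xi_1,\dots,\xi_N)$. Let $P_{\rm re}$ be the law of the same variables when exploration runs on the real system for $N$ steps, with no guard. By (1) and (2), under $P_{\rm re}$,
$$\xi_1=g_0+y_0/\sigma_1,\qquad\xi_{t+1}=g_t-2e_t.$$
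Under both laws, $e_t$ is the same function of the centers and $\xi_1,\dots,\xi_t$. Also, $\|y_0\|/\sigma_1\le2(LS+2)/S\le4L$. The chain rule for relative entropy gives
$$\mathrm{KL}(P_{\rm id}\|P_{\rm re})=\frac{\|y_0\|^2}{2\sigma_1^2}+2\sum_{t=1}^{N-1}\mathbb E_{\rm id}\|e_t\|^2\le8L^2+1.6\cdot10^5L^2d^2.$$
By data processing,
$$\mathrm{KL}(P_{\rm id}\|P_{\rm re})\ge P_{\rm id}(\mathcal E)\ln\frac1{P_{\rm re}(\mathcal E)}-\ln2.$$
Hence $P_{\rm re}(\mathcal E)\ge\exp(-4\cdot10^5L^2d^2)$.

**Uniform accuracy on $\mathcal E$.** By (b), $\phi_\tau$ is $3L$-Lipschitz. Suppose that $\|\phi_\tau(z)\|>2\sqrt d$ for some $\|z\|\le4\sqrt d$. Then $\|\phi_\tau\|\ge1$ on the cube $z+[-\frac1{3L},\frac1{3L}]^d$. Points of this cube have norm at most $13\sqrt d/3$, so its Gaussian measure is at least
$$\Big(\frac2{3L}\Big)^d(2\pi)^{-d/2}e^{-169d/18}\ge(e^{11}L)^{-d}.$$
This contradicts (a). Thus $\|\hat f_\tau-f\|\le R/2$ on $\mathcal B$.

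**The attempt never ends on $\mathcal E$.** First run the attempt without the guard, and note that $R\ge12L$. The return phase starts in $\mathcal B$ by (c). Rule (R2) gives $\|x_{t+1}-c_\tau\|\le R/2+1\le R$, so it never ends the attempt.

We show by induction that (R3) also leads into $\mathcal B$. If (R3) is used at time $t$, then $x_t\notin\mathcal B$. So $x_t$ was produced by (R1) with some target $\pi_j$, and $\|x_t-\pi_j\|\le3$. Since $\pi_0=c_\tau$, we must have $j\ge1$. The preceding use of (R1) produced an earlier state within distance $3$ of $\pi_{j-1}$, and hence within distance $7$ of $x_t$. Therefore (R3) gives $\|x_{t+1}-c_\tau\|\le7L+2\le R$.

It follows that all states of the return phase have norm at most $\|c_\tau\|+R$. By (d), all states of the attempt have norm at most $2NS$. All inputs then satisfy
$$\|u_t\|=\|x_{t+1}-y_t\|\le2NS+2LNS+2\le\Gamma S.$$
So the guard is never triggered, and the guarded attempt coincides with the unguarded one. ∎

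*Proof of Theorem 2.* Let $I=\lceil\exp(4\cdot10^5L^2d^2)\ln(1/\delta)\rceil$. By Lemma 2, with probability at least $1-\delta$ one of the first $I$ attempts lasts forever. On this event, Lemma 3 gives $\mathrm{Cost}\le8S_{I+1}^{d+1}$, so
$$\ln\mathrm{Cost}\le\ln8+(d+1)\big(\ln(3L)+N\ln2+I\ln(24L^2N)\big).$$
We have $\ln N=O(d\ln(eL))$ and $\ln(1/\delta)\ge\ln2$. The right side is therefore at most $e^{CL^2d^2}\ln(1/\delta)$ for a universal constant $C$. ∎

## Appendix C: Auxiliary Lemma

We use the parameters and the matrix $H$ of Appendix A.1.

**Lemma 8.** *Let $z^1,\dots,z^k$ be independent, with $z^i$ uniform on the centered sphere of radius $\beta_i\ge0$ in a subspace $U_i\subseteq\mathbb R^n$ of codimension at most $q$. Suppose that $\nu^2:=\sum_i\beta_i^2>0$. Fix $\mu\in\mathbb R^{kn}$, a block index $l_0$, and subspaces $V_l\subseteq\mathbb R^n$ of dimension at most $q$ for $l\ne l_0$. Then $X=\mu+Hz$ satisfies, for all $s\ge h$,*
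$$\Pr\Big(\sum_{l\ne l_0}\mathrm{dist}(X^l,V_l)^2\le e^{-4h-2s}\nu^2\Big)\le(9n)^{k/2}e^{-hns/2}.$$

*Proof.* Let $n'=n-2kq-2$, which is at least $(1-h)n$ for large $n$. Choose a subspace $U$ of dimension $n'$ that lies in every $U_i$ and is orthogonal to every $V_l$. Let $\Pi$ be the orthogonal projection onto $U$. Then $\mathrm{dist}(X^l,V_l)\ge\|\Pi X^l\|$.

We first compare with Gaussian vectors. Let $m_i=\dim U_i-2$, so that $n'\le m_i\le n$. The projection of a uniform unit vector of $U_i$ onto an $m_i$-dimensional subspace of $U_i$ is uniform on the unit ball of that subspace. By Stirling's bound, its density is
$$\frac{(m_i/2)!}{\pi^{m_i/2}}\le3\sqrt{m_i}\,\Big(\frac{m_i}{2\pi e}\Big)^{m_i/2}.$$
On the unit ball, this is at most $3\sqrt n$ times the density of $\mathcal N(0,I/m_i)$. Choose the subspace to contain $U$, and project further onto $U$. At the cost of a factor $(9n)^{k/2}$ in probability, we may thus replace the vectors $\Pi z^i$ by independent Gaussian vectors $\mathcal N(0,\beta_i^2I_U/m_i)$.

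After this replacement, $(\Pi X^l)_{l\ne l_0}$ consists of $n'$ independent Gaussian vectors in $\mathbb R^{k-1}$, one for each coordinate of $U$. They have a common covariance $\Sigma$, with
$$\mathrm{tr}\,\Sigma=\frac{k-1}k\sum_i\frac{\beta_i^2}{m_i}\ge\frac{(1-h)\nu^2}n\ge\frac{e^{-4h}\nu^2}{n'}=:v.$$
For a Gaussian vector $G$ with covariance $\Sigma$ and any mean, and for any $a\ge0$,
$$\mathbb E\,e^{-a\|G\|^2/2}\le\det(I+a\Sigma)^{-1/2}\le(1+av)^{-1/2}.$$
Markov's inequality with $av=e^{2s}-1$ now gives, in the Gaussian model,
$$\Pr\Big(\sum_{l\ne l_0}\|\Pi X^l\|^2\le e^{-2s}n'v\Big)\le\exp\Big(-\frac{n'}2\big(2s-1+e^{-2s}\big)\Big).$$
The function $x\mapsto x-1+e^{-x}$ is convex, vanishes at $0$, and is at least $x^2/3$ on $[0,1]$. So $2s-1+e^{-2s}\ge4hs/3$ for $s\ge h$. Since $n'\ge3n/4$, the last probability is at most $e^{-hns/2}$. ∎
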